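# Feasibility testing for the dial-a-ride problem with time-dependent travel times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firat and Woeginger [Operations Research Letters 39, 2011] showed that a dial-a-ride route with $n$ requests and constant travel times can be tested for feasibility in $O(n)$ time. We extend their theorem to travel times that vary over the day, in the unit-cost model of arithmetic. For continuous, strictly increasing, piecewise linear arrival functions and multiple time windows we give an exact $O(n(k+1))$ test, where $k$ counts all breakpoints and window gaps. For single windows and stepwise speeds that change at $H$ common time points we give an exact $O(n+nH^2Q^2)$ test, where $Q$ is the largest number of items on board. This is linear for fixed $H$ and $Q$. Under the Orthogonal Vectors Hypothesis, neither the product $nk$ nor the factor $H^2$ can be improved polynomially.

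*Keywords:* Dial-a-ride; feasibility check; time-dependent travel times; linear time algorithm; conditional lower bound.

## 1 Introduction

In a dial-a-ride system, a vehicle carries people or goods from individual origins to individual destinations. Planning algorithms for such systems generate many candidate routes, and must decide for each of them whether it can be driven on time. In city traffic the answer depends on the hour at which each leg is driven.

We study the feasibility question of Hunsaker & Savelsbergh [11] in this setting. A route consists of events $1,\dots,2n+1$ in a fixed order. Event 1 is the dispatch. The others form a set $\mathcal P$ of $n$ *requests* $(i,j)$, with pickup $i$ and delivery $j>i$. We seek arrival, service and departure times $A_i\le E_i\le D_i$ that meet the following constraints.

**Time windows:** $E_i\in W_i$. The set $W_i$ is a union of finitely many disjoint compact intervals, given in sorted order. Its minimum is $\alpha_i$ and its maximum is $\beta_i$. The spaces between consecutive intervals are its *gaps*.

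**Riding times:** $A_{i+1}=\varphi_i(D_i)$, where the *arrival function* $\varphi_i:\mathbb R\to\mathbb R$ is continuous, strictly increasing and piecewise linear, and is given by the sorted list of its pieces. Moreover, $E_j-E_i\le\delta_{i,j}$ for all $(i,j)\in\mathcal P$.

**Waiting times:** $D_i-A_i\le\omega_i$, where $\omega_1=0$.

Let $k$ be the total number of breakpoints and gaps. Let $Q$ be the largest number of items on board at once, which for passengers is at most the number of seats.

An important special case is the *speed model* of Ichoua, Gendreau & Potvin [12], which we consider with windows $W_i=[\alpha_i,\beta_i]$. Time points $-\infty=T_0<T_1<\dots<T_H<T_{H+1}=\infty$ define periods $[T_h,T_{h+1})$. Leg $i$ has a length $\ell_i\ge0$ and its own positive speed in each period. If $V_i(t)$ is the integral of this speed from $0$ to $t$, then $V_i(\varphi_i(t))=V_i(t)+\ell_i$. Each change of speed on a leg causes at most two breakpoints, so $k=O(nH)$.

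For constant travel times and single windows the problem is settled. The test in [11] is incorrect. It was repaired in $O(n^2)$ time by Tang, Kong, Lau & Ip [15] and in $O(n\log n)$ time by Haugland & Ho [9]. Firat & Woeginger [5] reached the optimal bound $O(n)$ by means of difference constraints and shortest paths in interval graphs. Gschwind & Drexl [8] later showed how to test the insertion of one request in amortized constant time.

With time-dependent travel times the feasible schedules need not form a convex set. Take one request with a leg of length 1, a riding time bound of 1 and no waiting. Let the speed be $1/2$ during $[0,1)$ and 1 otherwise. Then the admissible pickup times are those outside $(-1,1)$, so the linear formulation of [5] is not available.

Polynomial solvability follows from the general algorithm of Bodirsky & Mamino [2] for median-closed semilinear constraints. For multiple windows and constant travel times, the algorithm of Comin & Rizzi [4] takes $O(n^2\log n+nk)$ time. Visser & Spliet [17] evaluate time-dependent routes with a bound on the total duration. Hu, Wang, Hao, Chen, Li & Jin [10] build a neighborhood search for time-dependent dial-a-ride problems around a feasibility test, with which we have not made a detailed comparison. We know of no earlier linear worst-case bound that covers both time-dependent travel and individual riding time bounds.

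**Contribution of this note.** We write the problem as a monotone system (Section 3), and solve its affine pieces by a single sweep (Section 4). This leads to three results.

- The general problem can be solved in $O(n(k+1))$ time, for any capacity (Theorem 4).
- In the speed model it can be solved in $O(n+nH^2Q^2)$ time (Theorem 8). For fixed $H$ and $Q$ this is linear, although there may be $\Theta(n)$ breakpoints.
- Under the Orthogonal Vectors Hypothesis, the product $nk$ and the factor $H^2$ cannot be improved polynomially, even at the price of an arbitrary polynomial in $Q$ (Theorem 13).

Each of the first two results contains the theorem of [5], as the case $k=0$ or $H=0$. Both algorithms return the earliest feasible schedule if there is one.

## 2 Preliminaries

Running times refer to a random access machine on which comparisons and the four arithmetic operations on the data have unit cost. Throughout, "increasing" means strictly increasing.

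We need a standard consequence of the set union algorithm of Gabow & Tarjan [7]. That algorithm performs $m$ union and find operations on $N$ elements in $O(N+m)$ time, provided that the unions follow the edges of a tree known in advance.

**Proposition 1.** *Suppose that $y_N,y_{N-1},\dots,y_1$ are revealed in this order. A query names an index $u$ and asks for $\max\{y_v,\dots,y_u\}$, where $y_v$ is the number revealed last. Then $m$ queries can be answered online in $O(N+m)$ total time.*

*Proof.* Keep a stack of the maximal intervals of indices $u$ that have the same answer. A new index $v$ is merged with the leading intervals whose answer is at most $y_v$. All unions follow the edges of a path, and a query is a find operation. □

## 3 Piecewise linear inequalities

A *chain digraph* has vertices $1,\dots,N$, exactly one *forward arc* $v\to v+1$ for each $v<N$, and any number of *backward arcs* $u\to v$ with $u>v$. A *chain system* on it has real variables $t_1,\dots,t_N$ and constraints

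$$t_v\ge a_v\ \text{ for all } v,\qquad F_e(t_u)\le G_e(t_v)\ \text{ for all arcs } e=u\to v. \tag{1}$$

Here the $a_v$ are real numbers, and $F_e,G_e$ are continuous increasing piecewise linear functions. Such functions commute with infima. Hence, if (1) is solvable, the componentwise infimum of all solutions is again a solution. We call it $t^*$. If (1) is unsolvable, we put $t^*=(\infty,\dots,\infty)$.

For a dial-a-ride instance, order the variables as $A_1,E_1,D_1,A_2,E_2,D_2,\dots$. The forward arcs carry the constraints

$$A_i\le E_i,\qquad E_i\le D_i,\qquad \varphi_i(D_i)\le A_{i+1},$$

and the backward arcs carry

$$D_i-\omega_i\le A_i,\qquad A_{i+1}\le\varphi_i(D_i),\qquad E_j-\delta_{i,j}\le E_i .$$

The lower bounds are $\alpha_i$ for $E_i$ and $D_i$, and $\alpha_i-\omega_i$ for $A_i$.

If $W_i$ has gaps, let $\psi_i(t)=t+\frac12\operatorname{dist}(t,W_i)$ inside the gaps and $\psi_i(t)=t$ elsewhere. This function is continuous and increasing, and has three breakpoints per gap. We insert a variable $E_i'\ge\alpha_i$ after $E_i$, and replace $E_i\le D_i$ by

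$$E_i\le E_i'\le D_i,\qquad \psi_i(E_i')\le E_i.$$

These constraints say exactly that $E_i'=E_i\le D_i$ and that $E_i$ lies in no gap.

The resulting chain system has $O(n)$ variables, each incident with $O(1)$ arcs. Only the upper bounds $E_i\le\beta_i$ are missing. So the instance is feasible if and only if $t^*$ satisfies these bounds, and in that case $t^*$ is the earliest feasible schedule. It remains to compute $t^*$.

## 4 Affine constraint systems

The next definition records what one affine piece of each constraint tells us about $t^*$. Let $\tau\in(\mathbb R\cup\{\infty\})^N$. A *local description* of $\tau$ consists of a chain digraph, increasing affine maps $f_e$ on its arcs, real numbers $c_v$, and *thresholds* $r_v\in\mathbb R\cup\{\infty\}$, such that:

- **(R1)** $\tau_v\ge c_v$ for every $v$.
- **(R2)** For every arc $e=u\to v$ and every real $s\le\min\{\tau_u,r_u\}$ we have $\tau_v\ge\min\{f_e(s),r_v\}$.

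Both properties survive if thresholds are lowered, or if each coordinate undergoes an increasing affine substitution.

For translations $f_e$, the sweep below is a variant of the interval graph algorithm of Atallah, Chen & Lee [1] that is used in [5]. Deriving bounds from fixed points of cycles goes back to Shostak [14].

**Lemma 2.** *Given a local description of an unknown vector $\tau$, we can find one of the following in time linear in the size of the digraph:*

*(a) an index $w$ with $\tau_w\ge r_w$;*

*(b) a real vector $x$ with $c_v\le x_v\le\tau_v$ and $x_v<r_v$ for all $v$, and with $f_e(x_u)\le x_v$ for all arcs $e=u\to v$.*

*Proof.* By affine substitutions in the coordinates $2,3,\dots,N$, we make $f_e$ the identity on all forward arcs. Put $\rho_v=\min\{r_w:w\ge v\}$. Applying (R2) along forward arcs gives, for real $s$,

$$s\le\min\{\tau_v,\rho_v\}\quad\Longrightarrow\quad \tau_w\ge s\ \text{ for all } w\ge v. \tag{2}$$

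In particular, once we know that $\tau_v\ge\rho_v$, any $w\ge v$ with $r_w=\rho_v$ yields (a). This includes the case $\rho_v=\infty$.

For a backward arc $e=u\to v$, define $f_e^*(s)=f_e(s)$ if $f_e(s)\le s$. Otherwise let $f_e^*(s)$ be the fixed point of $f_e$ above $s$, or $\infty$ if there is none. In all cases $f_e^*(s)\ge f_e(s)$. We claim that, for real $s$,

$$s\le\min\{\tau_u,r_u\}\quad\Longrightarrow\quad\tau_v\ge\min\{f_e^*(s),\rho_v\}. \tag{3}$$

If $f_e(s)\le s$, this follows from (R2). So let $f_e(s)>s$, and suppose that $b:=\tau_v<\min\{f_e^*(s),\rho_v\}$. Then (R2) gives $b\ge f_e(s)>s$. Since $s<b<f_e^*(s)$, we have $f_e(b)>b$. By (2) we have $b\le\tau_u$, and also $b<\rho_v\le r_u$. A second application of (R2) gives $b\ge\min\{f_e(b),r_v\}>b$, a contradiction.

Now compute, for $v=N,N-1,\dots,1$,

$$y_v=\max\Big\{c_v,\ \max_{e=u\to v\text{ backward}} f_e^*(s_e)\Big\},\qquad\text{where } s_e=\max\{y_{v+1},\dots,y_u\}.$$

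Stop as soon as $y_v\ge\rho_v$. By Proposition 1 this takes linear time.

Assume inductively that $y_w\le\tau_w$ and $y_w<\rho_w$ for all $w>v$. Then $s_e\le\min\{\tau_u,r_u\}$ by (2), so (R1) and (3) give $\tau_v\ge\min\{y_v,\rho_v\}$. If we stop at $v$, we therefore obtain (a). Otherwise the induction continues.

If we never stop, put $x_v=\max\{y_1,\dots,y_v\}$. Then $c_v\le x_v\le\tau_v$ by (2). Also $x_v<\rho_v\le r_v$, since $\rho$ is non-decreasing. All forward arcs are satisfied. If all backward arcs are satisfied too, we have (b).

Otherwise let $e=u\to v$ be a backward arc with $f_e(x_u)>x_v$. We have $x_u=\max\{x_v,s_e\}$ and $x_v\ge f_e^*(s_e)\ge f_e(s_e)$. Hence $x_u=x_v>s_e$, and the affine function $f_e(z)-z$ is positive at $z=x_u$. It is non-positive at some smaller point, namely at $s_e$ or at the fixed point $f^*_e(s_e)\le x_v$. So it stays positive above $x_u$, which means that $f_e^*(x_u)=\infty$. Now (3) with $s=x_u$ gives $\tau_v\ge\rho_v$, and we obtain (a). □

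## 5 A feasibility test for the general problem

For each variable of a chain system, cut the real line into half-open *cells* on which all functions applied to that variable are affine. A *box* selects one cell $[q_v,r_v)$ for each $v$. The box is *valid* if $t_v^*\ge q_v$ for all $v$. Let $\hat F_e,\hat G_e$ be the affine functions that agree with $F_e,G_e$ on the selected cells. Put

$$f_e=\hat G_e^{-1}\circ\hat F_e,\qquad c_v=\max\{a_v,q_v\}.$$

**Lemma 3.** *For a valid box, the data $f_e,c_v,r_v$ form a local description of $t^*$. In linear time we can find either $t^*$ or an index $w$ with $t^*_w\ge r_w$.*

*Proof.* Property (R1) is clear. For (R2), let $s\le z:=\min\{t_u^*,r_u\}$. We may assume $t^*_v<r_v$. Then $t^*$ is a solution, $t_v^*$ lies in the cell of $v$, and $z$ lies in the closure of the cell of $u$. Therefore

$$\hat G_e(t_v^*)=G_e(t_v^*)\ge F_e(t_u^*)\ge F_e(z)=\hat F_e(z)\ge\hat F_e(s),$$

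which proves (R2). Now apply Lemma 2. In case (b), the vector $x$ lies in the box and thus solves (1). As $x\le t^*$, we get $x=t^*$. □

We start with the leftmost cells, which form a valid box, and apply Lemma 3 repeatedly. If it returns $w$ with $r_w=\infty$, the system is unsolvable. If it returns $w$ with $r_w<\infty$, we move $w$ to its next cell, and the box remains valid. Comin & Rizzi [4] advance through multiple windows in a similar way.

The system of Section 3 has at most $3k$ cell boundaries. So there are at most $3k+1$ rounds, each taking $O(n)$ time.

**Theorem 4.** *For continuous, increasing, piecewise linear arrival functions and multiple time windows, with $k$ breakpoints and gaps in total, feasibility can be decided in $O(n(k+1))$ time. If the instance is feasible, the earliest feasible schedule is found within the same bound.* □

## 6 A linear time feasibility test for stepwise speeds

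In the speed model, Theorem 4 gives only a quadratic bound, even for $H=1$. We now make the cost of a round independent of $n$. The case $H=0$ is covered by Theorem 4, so let $H\ge1$.

Write the two constraints of leg $i$ as $V_i(D_i)+\ell_i\le V_i(A_{i+1})$ and $V_i(A_{i+1})\le V_i(D_i)+\ell_i$. Then the periods can serve as the cells of every variable. After $O(nH)$ preprocessing, each $f_e$ is available in constant time from the periods of its two ends.

We maintain a valid box in which the period of $v$ is non-decreasing in $v$. The variables assigned to period $h$ then form an interval, possibly empty, which we call the *block* $B_h$. Initially all variables lie in $B_0$.

A non-empty block $B_h$ with last variable $z$ *overflows* if $t^*_z\ge T_{h+1}$. If $B_H$ overflows, the instance is infeasible. If another block $B_h$ overflows, we may move $z$ to the front of $B_{h+1}$. At most $NH$ such moves are possible.

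If both ends of an arc are assigned to period $h$, then $f_e$ is a translation. On a forward arc its amount is non-negative. Let $\Gamma^h_v$ be the sum of these period-$h$ amounts over the forward arcs from 1 to $v$. As in [5], we subtract this cumulative driving time. For the rest of this section, every $v\in B_h$ is measured in the coordinate $t_v-\Gamma_v^h$, and $\tau$ denotes $t^*$ in these coordinates.

An arc inside $B_h$ now has $f_e(s)=s-d_e$, where $d_e=0$ for forward arcs. The numbers $d_e$ and $c_v$ inside $B_h$ depend on $h$ but not on the rest of the box. We lower the thresholds of all variables in $B_h$ to the threshold $\theta_h=T_{h+1}-\Gamma^h_z$ of its last variable.

**Lemma 5.** *The block $B_h$ overflows if (i) $\tau_v\ge\theta_h$ for some $v\in B_h$, or (ii) $d_e<0$ for some arc inside $B_h$.*

*Proof.* For (i), apply (R2) along the forward arcs from $v$ to $z$. For (ii), suppose that $B_h$ does not overflow. By (i), $t^*$ is then a solution whose entries on $B_h$ lie in period $h$. A backward arc $e=u\to v$ inside $B_h$ gives $\tau_u-d_e\le\tau_v\le\tau_u$, so $d_e\ge0$. □

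Let $S$ be an interval of variables within a block. Its *terminals* are its first variable, its last variable, and all its variables with a neighbor outside $S$. At most $Q+O(1)$ arcs cross the cut between two consecutive variables, so $S$ has $O(Q)$ terminals.

Let $\operatorname{dist}_S$ denote distance in the subgraph induced by $S$, with arc lengths $\max\{d_e,0\}$, and put

$$c_S(v)=\max_{w\in S}\big(c_w-\operatorname{dist}_S(w,v)\big).$$

The *table* of $S$ lists the terminals in order, their pairwise distances, and their values $c_S$.

**Lemma 6.** *In $O(NHQ^2)$ total time over all moves, we can maintain for every block a partition into at most two intervals, the tables of these intervals, and the number of arcs inside the block with $d_e<0$.*

*Proof.* The counts take constant time per move, as degrees are bounded.

A table can be extended by a new first or last variable $w$ in $O(Q^2)$ time. Indeed, the $O(1)$ neighbors of $w$ in $S$ are terminals of $S$, and so are all new terminals other than $w$. From the entries of these neighbors we obtain the distances to and from $w$, and the value $c_{S\cup\{w\}}(w)$. Every other entry is updated by comparing its old value with the best path through $w$.

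Variables enter a block at the front and leave at the back. We use the well-known two-stack method for such queues; see [16]. Each block has a left part and a right part. We store the table of the left part and the tables of all prefixes of the right part. Initially all variables are in the right part of $B_0$.

An entering variable extends the left part. A leaving variable is removed by discarding the longest prefix of the right part. If the right part is empty at that moment, we first turn the whole left part into the right part and compute its prefix tables. Each variable causes at most two extensions per block. □

**Lemma 7.** *From these data, we can in $O(HQ^2)$ time either find an overflowing block or establish that the box contains a solution of (1).*

*Proof.* Call the at most $2H+2$ maintained intervals *parts*. The value of $c_S$ at the last variable of a part $S$ equals $\max_{w\in S}c_w$. So we can detect whether some block $B_h$ contains a variable with $c_w\ge\theta_h$ or an arc with $d_e<0$. In either case it overflows by Lemma 5. Assume that neither happens.

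We construct a chain digraph on the terminals of all parts. It has three kinds of arcs:

- all original arcs between different parts, with their maps $f_e$;
- a forward arc with the identity map between consecutive terminals of the same part;
- a backward arc with the map $s\mapsto s-\operatorname{dist}_S(u,v)$, for all terminals $u>v$ of the same part $S$ at finite distance.

A terminal $v$ of $S\subseteq B_h$ receives the lower bound $c_S(v)$ and the threshold $\theta_h$. This digraph has size $O(HQ^2)$.

These data form a local description of the restriction of $\tau$ to the terminals. To see this, let $u,v\in S$ and $s\le\min\{\tau_u,\theta_h\}$, and apply (R2) repeatedly along a shortest path from $u$ to $v$ in $S$. The propagated value never increases, so it never exceeds $\theta_h$. We obtain $\tau_v\ge s-\operatorname{dist}_S(u,v)$. This proves (R2) for the new arcs, and the choice $s=c_u$ proves (R1).

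Apply Lemma 2. In case (a), Lemma 5(i) yields an overflowing block. In case (b), extend $x$ to all $w\in S$ by

$$\bar x_w=\max\Big\{c_S(w),\ \max_{u\text{ terminal of }S}\big(x_u-\operatorname{dist}_S(u,w)\big)\Big\}.$$

Since $x$ satisfies the constraints of the new digraph, $\bar x$ agrees with $x$ on the terminals. Hence $\bar x$ satisfies all arcs between parts. It satisfies the arcs inside a part by the triangle inequality. Finally, $c_w\le\bar x_w<\theta_h$. So $\bar x$ lies in the box and solves (1). □

Once the box contains a solution, it also contains $t^*$. One application of Lemma 3 to the full system then returns $t^*$ in $O(n)$ time. Before that there are at most $NH+1$ applications of Lemma 7, where $N=O(n)$. This proves our main result.

**Theorem 8.** *In the speed model with single time windows, $H$ period boundaries and at most $Q$ items on board, feasibility can be decided in $O(n+nH^2Q^2)$ time. If the instance is feasible, the earliest feasible schedule is found within the same bound.* □

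## 7 Lower bounds

The *Orthogonal Vectors Hypothesis* states that for every $\varepsilon>0$ there is a $c$ such that no $O(M^{2-\varepsilon})$ algorithm decides whether two lists of $M$ vectors in $\{0,1\}^d$, $d=\lceil c\log_2M\rceil$, contain an orthogonal pair with one vector from each list. It follows from the Strong Exponential Time Hypothesis [18]. We assume it for the machine on which the feasibility test runs. Our reduction uses only rationals with $O(\log M)$ bits, so it applies both to the word RAM and to the machine of Section 2.

The reduction passes through a shortest path problem with a parameter. The parameter will correspond to the starting time of the vehicle, and will encode a vector of the first list. Throughout, $m$ is a fixed positive integer, and hidden constants may depend on $c$ and $m$.

We first construct paths that read off the digits of the parameter. This is a variant of the recursive constructions of Carstensen [3] and Mulmuley & Shah [13]. Let $w\ge2$ and $L_r=2^r-1$. For $0\le r\le m$, an *$r$-walk* is an integer sequence $s_0,\dots,s_{L_r}$ with $0\le s_0\le(L_m-L_r)w$ whose *steps* $s_p-s_{p-1}$ lie in $\{0,\dots,w-1\}$.

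For an integer $0\le\lambda<w^m$, write $\lambda=\sum_{q=1}^m\lambda_qw^{m-q}$ in base $w$. Let $\Pi_0$ be the empty sequence, and let $\Pi_{r+1}=(\Pi_r,\lambda_{r+1},\Pi_r)$. For $q\le r$, position $2^{q-1}$ of $\Pi_r$ holds the digit $\lambda_q$.

**Lemma 9.** *There are costs $C_r$ on the $r$-walks with the following properties. The cost is a sum over the steps, where step $p$ contributes an affine function of $\lambda$ whose coefficients are integers of absolute value $w^{O(1)}$, computable in constant time from $p,s_{p-1},s_p$. For each $\lambda$, the $r$-walks of minimum cost are exactly those with step sequence $\Pi_r$, whatever their starting value.*

*Proof.* Put $C_0=0$. For an $r$-walk $X$, let

$$J(X)=\sum_{q=1}^r w^{m-q}\,s_{p(q)-1}\,\big(s_{p(q)}-s_{p(q)-1}\big),\qquad p(q)=2^{q-1}.$$

An $(r+1)$-walk consists of an $r$-walk $X$, a step $\sigma$, and an $r$-walk $X'$. With $Y=w^{m-r-1}$, define its cost as

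$$Z\big(C_r(X)+C_r(X')\big)+\big[\,2J(X')-2J(X)+Y\sigma(\sigma+1)-\sigma(2\lambda+1)\,\big].$$

Here $Z=w^{O(1)}$ is an integer exceeding twice the largest possible absolute value of the bracket. As $C_r$ is integral, in an optimal walk both $X$ and $X'$ have step sequence $\Pi_r$.

In that case $X'$ is a translate of $X$, by $\sigma$ plus the sum of the entries of $\Pi_r$. Put $\pi=\sum_{q\le r}\lambda_qw^{m-q}$. Up to a term that depends only on $\lambda$, the bracket equals

$$Y\sigma(\sigma+1)-\sigma\big(2(\lambda-\pi)+1\big).$$

Its increment from $\sigma-1$ to $\sigma$ is $2Y\sigma-2(\lambda-\pi)-1$. This is negative for $\sigma\le\lfloor(\lambda-\pi)/Y\rfloor=\lambda_{r+1}$ and positive otherwise. So $\sigma=\lambda_{r+1}$ is the unique best step, and the minimum does not depend on $s_0$. □

Now take vectors $\mathbf a_1,\dots,\mathbf a_M$ and a list $\mathcal B$ of $b\le M$ vectors, all read as $d$-bit integers. Let $w=O(M^{(c+1)/m})$ be the least power of two with $w^m\ge(M+1)2^{d+2}$. Put

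$$\lambda^{(j)}=j2^{d+2}+2^d+\mathbf a_j,\qquad \xi_j=\lambda^{(j)}/2^{d+2}\in[\,j+\tfrac14,\ j+\tfrac12).$$

**Lemma 10.** *In $O(M+bw^2)$ time we can construct numbers $K_1,\dots,K_M$ and a layered acyclic digraph with $O(b)$ layers of $O(w)$ vertices and affine arc costs $g_e(x)$, as follows. The vertices $1,\dots,\nu$ are numbered layer by layer and are all reachable from 1. At $x=\xi_j$, the shortest path from 1 to $\nu$ has cost*

$$\Delta_j=K_j-\tfrac12+\#\{\mathbf b\in\mathcal B:\ \mathbf b\perp\mathbf a_j\}.$$

*Proof.* For each $\mathbf b\in\mathcal B$, build a layered graph whose paths are the $m$-walks with $s_0=0$. A vertex records $p$, $s_p$ and a flag. A step costs twice its contribution to $C_m$, with $\lambda=2^{d+2}x$.

The flag is initially 0. It becomes 1, and stays 1, when the step at some position $2^{q-1}$ has a 1-bit in common with the $q$th base-$w$ digit of $\mathbf b$. The last layer is joined to a sink, at cost 1 for flag 0 and at cost 0 for flag 1.

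Let $\kappa_j$ be the minimum of $C_m$ at $\lambda^{(j)}$, obtained by evaluating the walk with steps $\Pi_m$. At $x=\xi_j$, the corresponding path costs $2\kappa_j+1$ if $\mathbf b\perp\mathbf a_j$, and $2\kappa_j$ otherwise. Every other path costs at least $2\kappa_j+2$. Connect the $b$ graphs in series and put $K_j=2b\kappa_j+\frac12$. □

Next we restrict the parameter to prescribed values, using only speeds, riding time bounds and one window.

**Lemma 11.** *Let $P\ge3$ and $\Theta$ be integers, let $0<\mu\le0.01$, and let $p_j\in[j+0.24,\,j+0.51]$ for $j=1,\dots,M$. In the speed model there is a sequence of $P$ requests, called a filter, with no waiting, at most one item on board, $O(M/P+1)$ period boundaries and $O(M)$ breakpoints, that has the following properties. Write the times of its first and last events as $\Theta+z_0$ and $\Theta+P+z_P$.*

*(i) In every feasible schedule, each of $z_0$ and $z_P$ is within $2\mu$ of some $p_j$.*

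*(ii) For every $j$, there is a feasible schedule with $z_0=p_j$, and one with $z_P=p_j$.*

*Proof.* Request $i=0,\dots,P-1$ consists of one leg of length 1 and has riding time bound 1. Consecutive requests are joined by legs of length 0. All waiting bounds are 0. Write the pickup time of request $i$ as $\Theta+i+z_i$. The only restrictive window is $p_1-\mu\le z_0\le p_M+\mu$.

For every integer $q$, the speed of request $i$ during $[\Theta+q,\Theta+q+1)$ is $1+\zeta u_{i,q}$. Here $\zeta=\mu/(4P)$, and the numbers $u_{i,q}\in[-1,4]$ are chosen below. The travel time of each request is within $4\zeta$ of 1. Hence any two of $z_0,\dots,z_P$ differ by at most $\mu$.

Let $U_i$ be the piecewise linear interpolation of $q\mapsto u_{i,q}$. The integral of the speed over the time unit after pickup $i$ is $1+\zeta U_i(i+z_i)$. So the riding time bound holds if and only if $U_i(i+z_i)\ge0$.

For $j=2,\dots,M$, write $I_j=(p_{j-1}+\mu,\ p_j-\mu)=(j-s,\ j+s')$, and note that $\frac15\le s,s'<1$. Assign $I_j$ to the request $i$ for which $q=i+j$ is divisible by $P$, and put

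$$u_{i,q-1}=\frac{1-s}{s},\qquad u_{i,q}=-1,\qquad u_{i,q+1}=\frac{1-s'}{s'}.$$

These triples are disjoint because $P\ge3$. All other $u_{i,q}$ are 0. Then request $i$ meets its bound if and only if $z_i$ avoids the intervals assigned to it. There are $O(M)$ speed changes, all at integer times within distance 2 of $\Theta$ plus a multiple of $P$ in $[0,M+P]$. This gives the size bounds.

If $z_0$ or $z_P$ equals $p_j$, then all $z_i$ lie in $[p_j-\mu,p_j+\mu]$, which proves (ii). Now suppose that the window is met and that $z_0$ or $z_P$ is more than $2\mu$ away from every $p_j$. This value lies in some $(p_{j-1}+2\mu,\,p_j-2\mu)$. Then all $z_i$ lie in $I_j$, and one riding time bound is violated. This proves (i). □

We now turn the graph of Lemma 10 into a route between two filters. Simulating parametric costs by very small time-dependent delays is an idea of Foschini, Hershberger & Suri [6].

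**Lemma 12.** *There is an instance of the speed model with*

$$n=O(bw^2),\quad H=O(M/b+bw^2),\quad k=O(M+bw^2),\quad Q=O(w^2)$$

*that is feasible if and only if some $\mathbf a_j$ is orthogonal to some $\mathbf b\in\mathcal B$. It can be written down in $O(n+k)$ time as lists of pieces, and in $O(nH)$ time as a table of speeds.*

*Proof.* Choose an integer $R=M^{O(1)}$ with $R\ge\max\{20,\nu,M+2\}$ that bounds the absolute values of all $K_j$, of the slopes of all $g_e$, and of all $g_e(x)$ with $0\le x\le M+2$. Put

$$\eta=R^{-6},\qquad\mu=\eta/20,\qquad\Lambda=10R,\qquad P=b+2.$$

*The route.* The middle of the route consists of events numbered $0,\dots,I$. It has one *group* of consecutive events for each vertex $v=1,\dots,\nu$, in this order. Every arc $u\to v$ is a request, picked up in group $u$ and delivered in group $v$. Every group $v\ge2$ begins with the pickup and the delivery of a dummy request.

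Group 1 begins with event 0, which is the last event of a filter with $\Theta=-P$ and $p_j=\xi_j$. Group $\nu$ ends with event $I$, which is the first event of a filter with $\Theta=I\Lambda$ and $p_j=\xi_j+\eta K_j$. The dispatch is joined to the first filter by a leg of length 0.

Let $h_i(x)=x+\eta g_e(x)$ if event $i$ is the pickup of arc $e$, and $h_i(x)=x$ otherwise. We design the leg from $i$ to $i+1$ so that, for $0\le x\le M+2$, departure at $D=i\Lambda+h_i(x)$ leads to arrival at $A=(i+1)\Lambda+h_{i+1}(x)$. If event $i+1$ is a dummy pickup, we decrease this arrival time by $1/(4\nu)$.

Such a leg exists. The required map $D\mapsto A$ is affine with some slope $\sigma>0$, and $T=(i+\frac12)\Lambda$ lies between all these departures and all these arrivals. Use speed $\sigma$ before $T$ and speed 1 afterwards. As the length take $\sigma(T-D)+(A-T)$, which is positive and independent of $x$.

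Dummy pickups have waiting bound $\Lambda$, and all other events have waiting bound 0. Dummy requests have riding time bound $2\Lambda$. The request of an arc, with pickup $i$ and delivery $i'$, has bound $(i'-i)\Lambda$. A dummy delivery $i$ has the window $[i\Lambda,\,i\Lambda+M+2]$. All windows not yet specified are $[-P-\Lambda,\,(I+1)\Lambda+P]$. The arcs on board at any moment start in at most two consecutive layers. The size bounds follow.

*The constraints.* In a feasible schedule, let $x_1$ be the time of event 0. For $v\ge2$, write the time of the dummy delivery $i$ of group $v$ as $i\Lambda+x_v$. All $x_v$ lie in $[0,M+2]$, and the vehicle leaves each event $i$ of group $v$ at time $i\Lambda+h_i(x_v)$. The riding time bounds, and the conditions $A_i\le D_i$ at the dummy pickups, become

$$x_v\le x_u+\eta g_e(x_u)\quad\text{for all arcs }e=u\to v, \tag{4}$$

$$x_{v+1}\ge x_v-\tfrac1{4\nu}\quad\text{for all }v<\nu. \tag{5}$$

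Conversely, every $x\in[0,M+2]^\nu$ satisfying (4) and (5) gives a schedule that meets all constraints outside the filters, with each event served at its departure time.

*An estimate.* Let $|x_1-\xi_j|\le2\mu$. Follow a path from vertex 1, starting with the value $x_1$ and applying the increasing map $y\mapsto y+\eta g_e(y)$ on each arc. There are at most $R$ arcs. By induction, all values stay within $2\mu+\eta R^2\le2\eta R^2$ of $\xi_j$. Each $g_e(y)$ therefore differs from $g_e(\xi_j)$ by at most $2\eta R^3$. These differences change the final value by at most $2\eta^2R^4\le\eta/200$.

Let $y_v$ be the least final value over all paths from 1 to $v$. Since $2\mu=\eta/10$, we get

$$|y_\nu-\xi_j-\eta\Delta_j|\le\eta/5. \tag{6}$$

The vector $y$ satisfies (4). By monotonicity, every solution of (4) with this value of $x_1$ satisfies $x_v\le y_v$ for all $v$.

*Equivalence.* Suppose that $\mathbf a_j$ has an orthogonal partner, so that $\Delta_j\ge K_j+\frac12$. Take $x_1=\xi_j$, take $x_v=y_v$ for $1<v<\nu$, and take $x_\nu=\xi_j+\eta K_j$. By (6) we have $x_\nu\le y_\nu$, so (4) holds. Any two entries differ by at most $4\eta R^2\le1/(4\nu)$, so (5) holds. Lemma 11(ii) completes the schedule.

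Conversely, take a feasible schedule. By Lemma 11(i), $x_1$ is within $2\mu$ of some $\xi_j$, and $x_\nu$ is within $2\mu$ of some $\xi_{j'}+\eta K_{j'}$. By (5) and (4) we have $x_1-\frac14\le x_\nu\le y_\nu$. Thus $|x_\nu-\xi_j|<\frac13$, while $|x_\nu-\xi_{j'}|<0.01$. Distinct points $\xi_j$ are more than $\frac34$ apart, so $j'=j$. Now (6) gives

$$\eta K_j-\eta/10\ \le\ x_\nu-\xi_j\ \le\ \eta\Delta_j+\eta/5 .$$

Hence $\Delta_j>K_j-\frac12$, and $\mathbf a_j$ has an orthogonal partner. □

**Theorem 13.** *Assume the Orthogonal Vectors Hypothesis, and let $C\ge0$ and $\varepsilon>0$. Even with single time windows, feasibility cannot be decided in $O(Q^C(n+k)^{2-\varepsilon})$ time for the general problem, nor in $O(Q^C(n+H)^{3-\varepsilon})$ time for the speed model.*

*Proof.* We may assume $\varepsilon\le1$. Given $c$, choose $m$ so large that $w^{2C+6}=O(M^{\varepsilon/4})$.

For the first statement, apply Lemma 12 with $b=M$. We would solve the vector problem in $O(w^{2C+4}M^{2-\varepsilon})$ time.

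For the second, cover the second list by $\lceil\sqrt M\rceil$ lists of length $b=\lceil\sqrt M\rceil$. Each gives an instance with $n+H=O(w^2\sqrt M)$. Writing down and testing all of them would take $O(w^{2C+6}M^{2-\varepsilon/2})$ time.

Both bounds are $O(M^{2-\varepsilon/4})$ for every $c$, which contradicts the hypothesis. □

In particular, under this hypothesis the bound of Theorem 4 cannot be lowered to $O(n+k+(nk)^{1-\varepsilon})$, and the bound of Theorem 8 cannot be lowered to $O(n+nH^{2-\varepsilon}Q^C)$.

## 8 Final remarks

Both algorithms also handle fixed service durations and a bound on the duration of the whole route. A service duration is a non-negative translation on the forward arc into $D_i$, and the route duration bound is one additional backward arc.

Theorem 13 does not address the case of a constant number of periods and unbounded capacity. For that case our best bound is the $O(n^2)$ of Theorem 4, and we leave open whether a linear time test exists.
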